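# A SHORT PROOF OF THE CONVERGENCE OF LASSERRE'S RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre proved that the minimum of a polynomial on a nonempty compact set defined by polynomial inequalities is the limit of a sequence of semidefinite relaxations, provided that the constraints satisfy Putinar's condition. We give a short proof of his full theorem that does not invoke Putinar's representation theorem. A global minimizer is constructed one coordinate at a time, and each step is justified by expanding a single square. If a ball constraint is present, the proof of convergence cites no theorem. In general it uses the Krivine–Stengle Positivstellensatz once, as earlier proofs do.

**Key words.** polynomial optimization, moment relaxations, quadratic modules, semidefinite programming

**AMS subject classifications.** 90C22, 90C23, 13J30

## 1. Introduction.

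Let $p,g_1,\dots,g_r$ be real polynomials in $x=(x_1,\dots,x_n)$, and consider the problem

$$p_K^*:=\min_{x\in K}p(x),\qquad K:=\{x\in\mathbb R^n \mid g_i(x)\ge 0,\ i=1,\dots,r\},\tag{1.1}$$

where $K$ is nonempty and compact. Lasserre [7] attached to (1.1) a sequence of linear matrix inequality (LMI) problems. His main result [7, Theorem 4.2] says that, under Assumption 4.1 below, their values increase to $p_K^*$. Its proof leaves the essential work to Putinar's theorem [10], by which a polynomial strictly positive on $K$ is then a combination of $1,g_1,\dots,g_r$ with sums of squares as coefficients.

Putinar, following Schmüdgen [11], used a separation argument and the spectral theorem. Jacobi [5] found an algebraic proof. Schweighofer [13] and Averkov [2] gave constructive proofs, based on a penalty construction and Pólya's theorem. Burgdorf, Scheiderer, and Schweighofer [4] used separation, the Krein–Milman theorem, and the Taylor series of $\sqrt{1-t}$. Recent work [15], [17] concerns sharp rates of convergence, about which we prove nothing.

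The simplest proof known to us, and the closest to ours, is Marshall's [9, Theorem 5.4.4] (see also Laurent [8]). For an Archimedean quadratic module $\mathcal M$ (see section 2), it has four steps:

1. A suitable enlargement of $\mathcal M$ is extended, by Zorn's lemma, to a maximal proper module.
2. Such a module is shown to contain $f$ or $-f$ for every polynomial $f$.
3. A supremum argument extracts a point from it. This leads to $\sigma p-1\in\mathcal M$ for some sum of squares $\sigma$ whenever $p>0$ on $K$.
4. An iterative argument removes the denominator $\sigma$.

In this paper, Lemma 3.1 takes the place of these steps. It says that if $\lambda$ is the best lower bound on $f$ certified by a proper Archimedean module, then the equation $f=\lambda$ can be added to the module without making it inconsistent. Applied to $p,x_1,\dots,x_n$ in turn, it produces a point of $K$ at which $p$ equals its best certified bound. Steps 1, 2, and 4 disappear, and no separation, spectral, or approximation theorem is used instead.

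The use of a supremum and the final evaluation at a point are borrowed from step 3. The computation in Lemma 3.1 is akin to the one in step 4. It is also an algebraic version of a classical fact: the bottom of the numerical range of a bounded self-adjoint operator lies in its spectrum. Our contribution is the lemma for modules that need not be maximal, and the resulting proof, neither of which we have found in the literature. The passage from Assumption 4.1 to the Archimedean property is not new. We give a condensed form of the argument of Berr and Wörmann [3] and Schmüdgen [12, Propositions 12.25 and 12.26].

Section 2 sets up the relaxations. Section 3 contains the new argument, and section 4 completes the proof of Lasserre's theorem. Section 5 explains why some real algebra is to be expected under Assumption 4.1. Only two results are quoted: the Krivine–Stengle theorem, in Proposition 4.2, and Slater's criterion, for the statements that assume $K$ has an interior point.

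## 2. Notation and preliminary results.

Throughout, $K$ is nonempty and compact, $g_0:=1$, and no $g_i$ is the zero polynomial (such a constraint can be deleted). Let $\Sigma\subset\mathbb R[x]$ be the set of sums of squares.

A *quadratic module* is a set $\mathcal M\subset\mathbb R[x]$ that contains $1$ and is closed under addition and under multiplication by squares. When $\mathcal M$ is understood, we write

$$f\preccurlyeq h\quad\text{if}\quad h-f\in\mathcal M .$$

Such inequalities can be chained, added, and multiplied by elements of $\Sigma$, in particular by positive constants. The module is *proper* if $-1\notin\mathcal M$, that is, if it contains no negative constant. It is *Archimedean* if for every $f\in\mathbb R[x]$ there is a constant $c>0$ with $f\preccurlyeq c$. The constraints generate the quadratic module

$$\mathcal M_g:=\Big\{\sum_{i=0}^r g_i\sigma_i \ \Big|\ \sigma_i\in\Sigma\Big\},$$

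whose elements are nonnegative on $K$. Let $\mathcal M_g^N$ be the subset obtained by requiring $\deg(g_i\sigma_i)\le 2N$ for all $i$.

Fix an integer $N$ such that $p$ and all the $g_i$ have degree at most $2N$. Let $b_i(x)$ be the column vector of the monomials of degree at most $N-\lceil(\deg g_i)/2\rceil$, with first entry $1$, and define symmetric matrices $C_{i\alpha}$ by

$$g_i(x)\,b_i(x)b_i(x)^T=\sum_{|\alpha|\le 2N}C_{i\alpha}x^\alpha .$$

The relaxation of [7], in the variables $y=(y_\alpha)_{|\alpha|\le2N}$, and its dual are

$$\mathbb Q_K^N:\quad \inf\Big\{\sum_\alpha p_\alpha y_\alpha\ \Big|\ y_0=1,\ \ \sum_\alpha C_{i\alpha}y_\alpha\succeq0,\ \ i=0,\dots,r\Big\},\tag{2.1}$$

$$(\mathbb Q_K^N)^*:\quad \sup\Big\{p(0)-\sum_{i=0}^r g_i(0)Z_i(1,1)\ \Big|\ Z_i\succeq0,\ \ \sum_{i=0}^r\langle Z_i,C_{i\alpha}\rangle=p_\alpha,\ \ \alpha\ne0\Big\}.\tag{2.2}$$

Here the $p_\alpha$ are the coefficients of $p$, $\langle A,B\rangle=\operatorname{trace}(AB)$, and $A\succeq0$ means that the matrix $A$ is positive semidefinite. The matrix in (2.1) with $i=0$ is the moment matrix. In [7], $Z_0$ is called $X$ and $p(0)=0$.

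The following routine facts are proved as in [7].

**PROPOSITION 2.1.**

(a) *Matrices $Z_i\succeq0$ are feasible for $(\mathbb Q_K^N)^*$ with value $t$ if and only if*

$$p-t=\sum_{i=0}^r g_i\,b_i^TZ_ib_i .\tag{2.3}$$

*Such matrices exist if and only if $p-t\in\mathcal M_g^N$.*

(b) *For $x\in K$, the vector $y=(x^\alpha)$ is feasible for $\mathbb Q_K^N$ with value $p(x)$. The optimal values of both problems are nondecreasing in $N$, and*

$$\sup(\mathbb Q_K^N)^*\le\inf\mathbb Q_K^N\le p_K^* .\tag{2.4}$$

(c) *If $K$ has an interior point and $\inf\mathbb Q_K^N$ is finite, then the dual is solvable and has the same value.*

*Proof.* (a) The first statement follows by comparing coefficients. Leading terms cannot cancel in a sum of squares. Hence the polynomials $b_i^TZ_ib_i$ with $Z_i\succeq0$ are exactly the $\sigma_i\in\Sigma$ with $\deg(g_i\sigma_i)\le2N$, which gives the second.

(b) For $y=(x^\alpha)$, the matrices in (2.1) are $g_i(x)b_i(x)b_i(x)^T\succeq0$. For any feasible $y$ and $(Z_i)$, replacing each $x^\alpha$ with $y_\alpha$ in (2.3) gives

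$$\sum_\alpha p_\alpha y_\alpha-t=\sum_i\Big\langle Z_i,\sum_\alpha C_{i\alpha}y_\alpha\Big\rangle\ge0 .$$

This proves (2.4). Monotonicity holds because a feasible $y$ of order $N+1$ truncates to one of order $N$, and because $\mathcal M_g^N\subset\mathcal M_g^{N+1}$.

(c) Let $y_\alpha$ be the mean of $x^\alpha$ over $K$. For a vector $q\ne0$, the number $q^T(\sum_\alpha C_{i\alpha}y_\alpha)q$ is the mean of $g_i\,(q^Tb_i)^2$. This polynomial is nonzero and is nonnegative on $K$, so its mean is positive. Thus all the matrices in (2.1) are positive definite at $y$. Now apply Slater's criterion [16, Theorem 3.1]: if a semidefinite program is strictly feasible and has a finite value, then its dual attains that value. $\square$

## 3. Archimedean case.

**LEMMA 3.1.** *Let $\mathcal M$ be a proper Archimedean quadratic module, and let $f\in\mathbb R[x]$. Then*

$$\lambda:=\sup\{t\in\mathbb R\mid f-t\in\mathcal M\}$$

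*is finite, and $\mathcal M+(f-\lambda)\mathbb R[x]$ is again a proper Archimedean quadratic module.*

*Proof.* Choose a constant $B$ with $-B\preccurlyeq f\preccurlyeq B$. If $t\preccurlyeq f$, then $B-t\in\mathcal M$, and so $t\le B$. Hence $|\lambda|\le B$. Put $h:=f-\lambda$, so that $0\preccurlyeq h+\epsilon$ for every $\epsilon>0$.

The set $\mathcal M+h\,\mathbb R[x]$ is a quadratic module, and it is Archimedean because it contains $\mathcal M$. Suppose that it contains $-1$. Then $1\preccurlyeq ah$ for some polynomial $a$. As $\mathcal M$ is Archimedean, we can choose first a constant $c>0$ with $a^2h\preccurlyeq c$, and then $\epsilon>0$ with $\epsilon(c-a)^2\preccurlyeq c/2$. We obtain

$$0\ \preccurlyeq\ (c-a)^2(h+\epsilon)\ =\ c^2h-2c\,ah+a^2h+\epsilon(c-a)^2\ \preccurlyeq\ c^2h-2c+c+\frac c2 .\tag{3.1}$$

Dividing by $c^2$ gives $f-\lambda-\frac1{2c}\in\mathcal M$, which contradicts the definition of $\lambda$. $\square$

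**THEOREM 3.2.** *If $K$ is nonempty and $\mathcal M_g$ is Archimedean, then*

$$\sup\{t\in\mathbb R\mid p-t\in\mathcal M_g\}=p_K^* .\tag{3.2}$$

*Proof.* Let $\lambda$ be the supremum. The elements of $\mathcal M_g$ are nonnegative on $K$, so $\mathcal M_g$ is proper and $\lambda\le p_K^*$.

Starting from $\mathcal M_g$, apply Lemma 3.1 to $p,x_1,\dots,x_n$ in turn, each time with the module produced by the previous step. This yields a point $\xi\in\mathbb R^n$ such that the quadratic module

$$\mathcal M':=\mathcal M_g+(p-\lambda)\mathbb R[x]+\sum_{j=1}^n(x_j-\xi_j)\mathbb R[x]$$

is proper. Let $f\in\mathcal M'$. Since $f(\xi)-f$ lies in the ideal generated by the $x_j-\xi_j$, the constant $f(\xi)$ belongs to $\mathcal M'$. Hence $f(\xi)\ge0$. Taking $f=g_i$ shows that $\xi\in K$, and taking $f=\lambda-p$ then shows that $\lambda\ge p(\xi)\ge p_K^*$. $\square$

In particular, $\xi$ is a global minimizer. Lemma 3.1 may be read as an algebraic way of saying that a minimum is attained, and it can fail without the Archimedean hypothesis.

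*Example 1.* Let $\mathcal M=\Sigma$ and $f=x_1^2+(x_1x_2-1)^2$. Then $\lambda=0$, which is the unattained infimum of $f$ on $\mathbb R^2$. The module $\Sigma+f\,\mathbb R[x]$ is not proper, since

$$2(1+x_2^2)f-1=2x_1^2+2x_2^2(x_1x_2-1)^2+(2x_1x_2-1)^2 .$$

## 4. General case.

We now turn to the hypothesis of [7], which is Putinar's condition.

**ASSUMPTION 4.1.** *Some $u\in\mathcal M_g$ has a compact superlevel set $\{x\in\mathbb R^n\mid u(x)\ge0\}$.*

We need the Krivine–Stengle theorem [6], [14] for a single inequality (see [12, Theorem 12.5(i)]): *if a polynomial $f$ is strictly positive on $\{u\ge0\}$, then $fv=1+w$ for some $v,w\in\Sigma+u\Sigma$.* This certificate has a denominator $v$. We apply it only to a polynomial defining a large ball, and never to $p$.

**PROPOSITION 4.2.** *Under Assumption 4.1, $\mathcal M_g$ is Archimedean.*

*Proof.* Let $\theta:=1+\|x\|^2\in\Sigma$, and choose $R>0$ with $\theta<R$ on $\{u\ge0\}$. There are $v,w\in\Sigma+u\Sigma\subset\mathcal M_g$ with $(R-\theta)v=1+w=:s$. Since $(R-\theta)s=(R-\theta)^2v$, we have, relative to $\mathcal M_g$,

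$$1\preccurlyeq s\qquad\text{and}\qquad\theta s\preccurlyeq Rs .\tag{4.1}$$

By induction, $\theta^k\preccurlyeq\theta^ks\preccurlyeq R^ks$ for all $k$. If $|\alpha|\le k$, then $\theta^k-1$ and $\theta^k-x^{2\alpha}$ lie in $\Sigma$ by the multinomial formula. Therefore

$$\pm2x^\alpha\preccurlyeq1+x^{2\alpha}\preccurlyeq2\theta^k\preccurlyeq2R^ks .$$

Summing over monomials, every polynomial $f$ satisfies $f\preccurlyeq c_fs$ for some constant $c_f>0$. In particular, $s^2\preccurlyeq cs$ for some $c>0$. Then $2cs-c^2\preccurlyeq s^2\preccurlyeq cs$, so $s\preccurlyeq c$. Thus $f\preccurlyeq c_fc$ for every $f$. $\square$

We can now prove Lasserre's theorem.

**THEOREM 4.3.** *Let $K$ be nonempty, and let Assumption 4.1 hold.*

(a) *As $N\to\infty$,*

$$\inf\mathbb Q_K^N\uparrow p_K^*\qquad\text{and}\qquad\sup(\mathbb Q_K^N)^*\uparrow p_K^* .$$

*If $K$ has an interior point, then for all large $N$ the dual is solvable and there is no duality gap.*

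(b) *Suppose that*

$$p-p_K^*=\sum_{i=0}^r g_i\sigma_i\quad\text{with }\sigma_i\in\Sigma,\ \ \deg\sigma_i\le2N-\deg g_i .\tag{4.2}$$

*Then $\min\mathbb Q_K^N=p_K^*=\max(\mathbb Q_K^N)^*$, and for every global minimizer $x^*$ of (1.1), the vector $y^*=((x^*)^\alpha)_{|\alpha|\le2N}$ is optimal for $\mathbb Q_K^N$. Moreover, every optimal dual solution $(Z_0,\dots,Z_r)$ gives a representation*

$$p-p_K^*=\sum_{i=0}^r g_i\sum_j\gamma_{ij}\,(q_{ij}^Tb_i)^2,\tag{4.3}$$

*where $(q_{ij})_j$ is an orthonormal basis of eigenvectors of $Z_i$, with eigenvalues $\gamma_{ij}\ge0$. Conversely, if $K$ has an interior point and $\inf\mathbb Q_K^N=p_K^*$, then (4.2) holds.*

*Proof.* (a) Let $t<p_K^*$. By Proposition 4.2 and Theorem 3.2, $p-t\in\mathcal M_g$, so $p-t\in\mathcal M_g^N$ for all large $N$. For these $N$, Proposition 2.1 gives

$$t\le\sup(\mathbb Q_K^N)^*\le\inf\mathbb Q_K^N\le p_K^* .$$

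Both sequences are nondecreasing, so both increase to $p_K^*$. In particular, $\inf\mathbb Q_K^N$ is eventually finite, and Proposition 2.1(c) gives the statement on duality.

(b) By Proposition 2.1(a), the dual has a feasible solution of value $p_K^*$. The vector $y^*$ is feasible for the primal and has the same value, so both are optimal by (2.4). Every optimal dual solution satisfies (2.3) with $t=p_K^*$, and substituting $Z_i=\sum_j\gamma_{ij}q_{ij}q_{ij}^T$ gives (4.3). The converse follows from parts (c) and (a) of Proposition 2.1. $\square$

**REMARK 4.4.** If $\rho^2-\|x\|^2\in\mathcal M_g$ for some $\rho>0$, then (4.1) holds with $s=1$ and $R=1+\rho^2$, and the Krivine–Stengle theorem is not needed. The case where this ball is the only constraint gives [7, Theorem 3.4], on unconstrained problems with a global minimizer of norm at most $\rho$.

**REMARK 4.5.** Putinar's theorem has been proved along the way. If $K$ is nonempty, Assumption 4.1 holds, and $p>0$ on $K$, then taking $t=0$ in the proof of (a) gives $p\in\mathcal M_g$.

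## 5. Relation to Hilbert's 17th problem.

One may wonder whether Proposition 4.2 could be made as elementary as section 3. The following observation, which is not used above, shows that any proof of Lasserre's theorem under Assumption 4.1 also solves Hilbert's 17th problem.

**PROPOSITION 5.1.** *Theorem 4.3(a) with $r=1$ implies Artin's theorem [1]: every polynomial $h$ that is nonnegative on $\mathbb R^n$ is a sum of squares of rational functions.*

*Proof.* Let $h\ne0$. Introduce a new variable $z$, and set

$$g(x,z):=1-\|x\|^2-z^2-z^4h(x),\qquad p(x,z):=-z^2 .$$

The set $\{g\ge0\}$ is a compact neighborhood of the origin, so Assumption 4.1 holds with $u=g$. By Theorem 4.3(a), some dual problem is feasible. Hence

$$z^2+\sigma_0=-t-\sigma_1g$$

for some $t\in\mathbb R$ and some sums of squares $\sigma_0,\sigma_1\in\mathbb R[x,z]$. The left-hand side is unbounded, so $\sigma_1\ne0$.

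The leading coefficient in $z$ of a nonzero sum of squares is a nonzero sum of squares in $\mathbb R[x]$. Comparing leading coefficients therefore gives $\tau_0=\tau_1h$ with $\tau_0,\tau_1\in\Sigma\setminus\{0\}$. Thus $h=\tau_0\tau_1/\tau_1^2$. $\square$

## 6. Conclusion.

When the constraints generate an Archimedean module, the convergence of Lasserre's relaxations follows from $n+1$ applications of the inequality (3.1). The only analytic fact used is the existence of suprema in $\mathbb R$. Under Putinar's condition, one application of the Krivine–Stengle theorem supplies the Archimedean property. Unlike the proofs in [2] and [13], the argument does not construct certificates, and it gives no rate of convergence.

## REFERENCES

[1] E. Artin, *Über die Zerlegung definiter Funktionen in Quadrate*, Abh. Math. Sem. Univ. Hamburg, 5 (1927), pp. 100–115.

[2] G. Averkov, *Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$*, arXiv:1201.4066, 2012.

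[3] R. Berr and T. Wörmann, *Positive polynomials on compact sets*, Manuscripta Math., 104 (2001), pp. 135–143.

[4] S. Burgdorf, C. Scheiderer, and M. Schweighofer, *Pure states, nonnegative polynomials and sums of squares*, Comment. Math. Helv., 87 (2012), pp. 113–140.

[5] T. Jacobi, *A representation theorem for certain partially ordered commutative rings*, Math. Z., 237 (2001), pp. 259–273.

[6] J.-L. Krivine, *Anneaux préordonnés*, J. Analyse Math., 12 (1964), pp. 307–326.

[7] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[8] M. Laurent, *Sums of squares, moment matrices and optimization over polynomials*, in Emerging Applications of Algebraic Geometry, IMA Vol. Math. Appl. 149, Springer, New York, 2009, pp. 157–270.

[9] M. Marshall, *Positive Polynomials and Sums of Squares*, Math. Surveys Monogr. 146, AMS, Providence, RI, 2008.

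[10] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J., 42 (1993), pp. 969–984.

[11] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann., 289 (1991), pp. 203–206.

[12] K. Schmüdgen, *Chapter 12: The moment problem on compact semi-algebraic sets (revised version)*, arXiv:2309.10052, 2023.

[13] M. Schweighofer, *Optimization of polynomials on compact semialgebraic sets*, SIAM J. Optim., 15 (2005), pp. 805–825.

[14] G. Stengle, *A Nullstellensatz and a Positivstellensatz in semialgebraic geometry*, Math. Ann., 207 (1974), pp. 87–97.

[15] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[16] L. Vandenberghe and S. Boyd, *Semidefinite programming*, SIAM Rev., 38 (1996), pp. 49–95.

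[17] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976, 2026.
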